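# Sharp conditions for inverse probability weighted estimating equations with clusters of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized estimating equation of Balan and Jankovic [2] for longitudinal data with responses missing at random. We prove that it has an asymptotically linear root as soon as $\pi_n\gamma_n^*\to0$, where $\pi_n$ is the condition number of the surrogate correlation matrices and $\gamma_n^*$ measures leverage. Earlier results need $\pi_n^2\gamma_n^*\to0$ and a second growth condition, even for complete data. The cluster sizes are arbitrary, and the probabilities of observation may approach zero. The condition is sharp: in a correctly specified Poisson model with $\pi_n\gamma_n^*\to c>0$, the equation has no real root with probability bounded away from zero. We also obtain sharp conditions for asymptotic normality and strong consistency, and we treat estimated weights.

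*MSC 2020:* Primary 62F12; Secondary 62J12

*Keywords:* generalized estimating equations, large clusters, inverse probability weights, strong consistency, asymptotic normality

## 1 Introduction

In a longitudinal study, the responses of one individual are dependent, and their joint law is rarely known. The generalized estimating equation (GEE) of Liang and Zeger [10] models only the marginal means and variances, and uses a surrogate matrix in place of the true correlation matrix. When an individual has many responses, this matrix may be badly conditioned. An exchangeable matrix of size $m$, for example, has condition number of order $m$.

The general theory for this situation is due to Xie and Yang [14]. It rests on a condition (CC), which says that the derivative of the estimating function is nearly constant around the true parameter. They verify (CC) assuming $\pi_n^2\gamma_n^*\to0$ and a second growth condition for the random part of the derivative. (These quantities are defined in Section 2.) The same two requirements appear in [3], where the second implies $n^{1/2}\pi_n\gamma_n^*\to0$. Later work treats a growing number of covariates [13], and large clusters for estimating functions which are sums over single observations [7]. As far as we know, the condition $\pi_n^2\gamma_n^*\to0$ has not been weakened for general surrogate matrices.

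Inverse probability weighting is a standard way to adapt a GEE to missing responses [11]. Balan and Jankovic [2] carry the theory of [14] over to one such equation, for i.i.d. individuals and a fixed cluster size. Their Theorem 3.1 and Corollary 3.6 give consistency and asymptotic normality under (CC) and further hypotheses. To verify (CC), their Lemmas 4.1–4.3 assume that the inverse probabilities are uniformly bounded in probability, and that
$$\pi_n\gamma_n^*\to0,\qquad \pi_n^2\gamma_n^*\to0,\qquad n\pi_n^2\gamma_n^{(0)}E(\tau_n)\to0 .$$
The last requirement cannot hold under i.i.d. sampling, since $n\gamma_n^{(0)}$ is then nondecreasing and $\pi_n,\tau_n\ge1$.

We show that the first of these three conditions is enough, for any cluster sizes and with no lower bound on the probabilities. Our results involve one number $\Delta_n\le\pi_n\gamma_n^*$.

- A locally unique root exists with probability at least $1-C\Delta_n$, and it is linear up to a normalized error of order $\Delta_n^{1/2}$.
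- For asymptotic normality, condition (B) of [2], that $c_n\tau_n$ is bounded, is relaxed to $c_n\tau_n\Delta_n\to0$.
- A similar condition with an extra logarithm gives strong consistency.

For each of these three conditions we give a counterexample at the boundary. This is what we mean by sharp; the conditions need not be necessary in an individual model. For unbounded cluster sizes we use more derivatives of the mean function than [2, 14], which costs nothing in linear, log-linear and logistic regression.

The gain comes from measuring all perturbations in the norm defined by the surrogate matrix. Uniformity in the parameter is obtained by a Sobolev embedding, close to the Hilbert space argument of Lai [8]. For strong consistency we use induction on the dimension, as Lai, Robbins and Wei [9] do for least squares.

Throughout, a function written without its argument is evaluated at the true parameter $\beta_0$. Norms are Euclidean or spectral, and matrix square roots are symmetric. Constants $C$ depend only on the parameter dimensions and on the constants in our assumptions.

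We need two matrix inequalities. If $R>0$ has condition number $\kappa$, then
$$\|R^{-1/2}AR^{1/2}\|\le\kappa^{1/2}\|A\|.\tag{1}$$
If $H\ge\sum_iU_i^TU_i$ and $J\ge\sum_iV_i^TV_i$ are positive definite, the Cauchy–Schwarz inequality gives
$$\Big\|H^{-1/2}\sum_iU_i^TA_iV_i\,J^{-1/2}\Big\|\le\max_i\|A_i\|.\tag{2}$$

Section 2 describes the equation, and Section 3 contains the main results. The estimates behind them are proved in Section 4. The counterexamples are in Section 5, and three auxiliary lemmas are in Appendix A.

## 2 The estimating equation

Individual $i\le n$ has responses $Y_{ij}$, indicators of observation $I_{ij}$, and covariates $X_{ij}\in\mathbb R^p$, for $j\le m_i$. Let $X_i$ be the matrix with rows $X_{ij}^T$. We treat the covariates as fixed; if they are random, all statements are conditional on them.

The pairs $(Y_i,I_i)$ are independent. As in [2], *missing at random* means that $Y_i$ and $I_i$ are independent given the covariates. We assume that
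$$E(Y_{ij})=\mu(\eta_{ij}),\qquad {\rm Var}(Y_{ij})=\mu'(\eta_{ij}),\qquad \pi_{ij}=P(I_{ij}=1)>0,$$
where $\eta_{ij}=X_{ij}^T\beta_0$. Except in Theorem 3.5, everything other than $p$, $\mu$, $\beta_0$ and the constants below may change with $n$.

**Assumption (A).** The function $\mu$ is infinitely differentiable and $\mu'>0$. There are constants $k_1,k_2,\dots$ such that, within distance 1 of each $\eta_{ij}$,
$$\mu'\le k_1(1+|\mu|),\qquad |\mu^{(l)}|\le k_l\,\mu'\quad(l\ge2).$$

This assumption is in force from now on. The functions $x$, $e^x$ and $e^x/(1+e^x)$ satisfy it on the whole line, hence for arbitrary covariates. For bounded covariates, it holds for every smooth $\mu$ with $\mu'>0$.

The weighted response $Y_{ij}^*=Y_{ij}I_{ij}/\pi_{ij}$ has mean $\mu(\eta_{ij})$ and variance $s_{ij}^2$, where
$$s_{ij}^2(\beta)=\frac{\mu'(X_{ij}^T\beta)+(1-\pi_{ij})\mu^2(X_{ij}^T\beta)}{\pi_{ij}}.$$
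Put
$$f_{ij}(\beta)=\frac{\mu'(X_{ij}^T\beta)}{s_{ij}(\beta)},\qquad \widetilde Y_{ij}(\beta)=\frac{Y_{ij}^*-\mu(X_{ij}^T\beta)}{s_{ij}(\beta)},\qquad F_i(\beta)={\rm diag}_j\big(f_{ij}(\beta)\big).$$
Given non-random surrogate correlation matrices $R_i>0$, the equation of [2] is
$$g_n(\beta):=\sum_{i=1}^nX_i^TF_i(\beta)R_i^{-1}\widetilde Y_i(\beta)=0.\tag{3}$$
When all $\pi_{ij}=1$, this is the usual GEE.

Let $R_i^*={\rm Cov}(\widetilde Y_i)$, $U_i=R_i^{-1/2}F_iX_i$ and $\xi_i=R_i^{-1/2}\widetilde Y_i$. Define
$$H_n=\sum_{i\le n}U_i^TU_i,\qquad M_n={\rm Cov}(g_n),\qquad \tau_n=\max_{i\le n}\lambda_{\max}(R_i^{-1}R_i^*).$$
The first two matrices are called $H_n^*$ and $M_n^*$ in [2]. We suppose that $\lambda_n=\lambda_{\min}(H_n)>0$. The $\xi_i$ are independent and centered, with ${\rm Cov}(\xi_i)\le\tau_n{\rm Id}$, so $M_n\le\tau_nH_n$. Also $\tau_n\ge1$, because $R_i$ and $R_i^*$ have unit diagonals.

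Following [2, 14], we write
$$\gamma_n^{(0)}=\max_{i\le n,\,j}X_{ij}^TH_n^{-1}X_{ij},\qquad\gamma_n^*=\tau_n\gamma_n^{(0)},\qquad \pi_n=\frac{\max_{i\le n}\lambda_{\max}(R_i)}{\min_{i\le n}\lambda_{\min}(R_i)},$$
and $c_n=\lambda_{\max}(M_n^{-1}H_n)$ when $M_n>0$. With $\kappa_i$ the condition number of $R_i$, our basic quantity is
$$\Delta_n=\tau_n\max_{i\le n,\,j}\kappa_i\,X_{ij}^TH_n^{-1}X_{ij}\ \le\ \pi_n\gamma_n^*.$$

We now factorize the equation. Let $\beta=\beta_0+\delta$. The following quantities depend on $\delta$ only through $t=X_{ij}^T\delta$, and equal 1 at $t=0$:
$$d_{ij}^{(1)}=\frac{f_{ij}(\beta)}{f_{ij}},\qquad d_{ij}^{(2)}=\frac{s_{ij}}{s_{ij}(\beta)},\qquad d_{ij}^{(3)}=\frac{s_{ij}}{s_{ij}(\beta)}\int_0^1\frac{\mu'(\eta_{ij}+wt)}{\mu'(\eta_{ij})}\,dw.$$
Set
$$P_i^{(k)}=R_i^{-1/2}{\rm diag}_j\big(d_{ij}^{(k)}\big)R_i^{1/2},\qquad \Phi_i(\delta)=P_i^{(1)T}P_i^{(2)},\qquad W_i(\delta)=P_i^{(1)T}P_i^{(3)}.$$

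**Lemma 2.1.** *We have $g_n(\beta_0+\delta)=S_n(\delta)-\Gamma_n(\delta)\delta$, where*
$$S_n(\delta)=\sum_{i\le n}U_i^T\Phi_i(\delta)\xi_i,\qquad\Gamma_n(\delta)=\sum_{i\le n}U_i^TW_i(\delta)U_i.$$

*Proof.* By the definitions, $\widetilde Y_{ij}(\beta)=d_{ij}^{(2)}\widetilde Y_{ij}-d_{ij}^{(3)}f_{ij}X_{ij}^T\delta$. Hence
$$R_i^{-1/2}\widetilde Y_i(\beta)=P_i^{(2)}\xi_i-P_i^{(3)}U_i\delta,\qquad R_i^{-1/2}F_i(\beta)X_i=P_i^{(1)}U_i.$$
Substitute these identities in (3). $\Box$

## 3 Consistency and asymptotic normality

Let $\mathcal D_n(\beta)=-\partial g_n(\beta)/\partial\beta^T$ and $B_n^*(r)=\{\beta:\|H_n^{1/2}(\beta-\beta_0)\|\le\tau_n^{1/2}r\}$. Lemma 4.2 below provides a constant $C_1$ and a random variable $\Xi_n$, with $E\Xi_n^2\le C\Delta_n$, such that
$$\sup_{\beta\in B_n^*(r)}\|H_n^{-1/2}\mathcal D_n(\beta)H_n^{-1/2}-{\rm Id}\|\le\Xi_n+C_1r\Delta_n^{1/2}\qquad\text{for all }r\le\Delta_n^{-1/2}.\tag{4}$$
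Condition (CC) asks that the left side tend to zero in probability for each fixed $r$. Thus $\Delta_n\to0$ implies (CC), and with it conditions $(L_w^*)$ and $(D_w^*)$ of [2].

Our main theorem is valid for every $n$ and all cluster sizes.

**Theorem 3.1.** *There are constants $\varepsilon_0,C>0$ with the following property. On an event $\Omega_n$ of probability at least $1-C\Delta_n$, equation (3) has exactly one root $\widehat\beta_n$ in $B_n^*(\varepsilon_0\Delta_n^{-1/2})$. Moreover,*
$$E\big[1_{\Omega_n}\|H_n^{1/2}(\widehat\beta_n-\beta_0)\|^2\big]\le4p\tau_n,\tag{5}$$
$$E\big[1_{\Omega_n}\|H_n^{1/2}(\widehat\beta_n-\beta_0)-H_n^{-1/2}g_n\|\big]\le C(\tau_n\Delta_n)^{1/2}.\tag{6}$$

*Proof.* Let $\varepsilon_0=\min\{1,1/(4C_1)\}$ and $\rho=\varepsilon_0(\tau_n/\Delta_n)^{1/2}$. The roots in question correspond to the fixed points of
$$G(x)=x+H_n^{-1/2}g_n(\beta_0+H_n^{-1/2}x),\qquad\|x\|\le\rho.$$
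We have $E\|G(0)\|^2={\rm tr}(H_n^{-1}M_n)\le p\tau_n$. By Chebyshev's inequality, the event
$$\Omega_n=\{\Xi_n\le1/4,\ \|G(0)\|\le\rho/2\}$$
has probability at least $1-C\Delta_n$.

On $\Omega_n$, (4) shows that $G$ is Lipschitz with constant $1/2$. It therefore maps the ball into itself and has a unique fixed point $\widehat x$, with $\|\widehat x\|\le2\|G(0)\|$. This gives (5). Using (4) with $r=\tau_n^{-1/2}\|\widehat x\|$, we get
$$\|\widehat x-G(0)\|=\|G(\widehat x)-G(0)\|\le\Xi_n\|\widehat x\|+C_1(\Delta_n/\tau_n)^{1/2}\|\widehat x\|^2.$$
Now (6) follows from (5) and the Cauchy–Schwarz inequality. $\Box$

Outside $\Omega_n$ we define $\widehat\beta_n$ arbitrarily.

**Corollary 3.2.** *a) If $\Delta_n\to0$, then $P(g_n(\widehat\beta_n)=0)\to1$ and $\|\widehat\beta_n-\beta_0\|^2=O_p(\tau_n/\lambda_n)$. In particular, $\widehat\beta_n$ is consistent under condition $(I_w^*)$ of [2], namely $\lambda_n/\tau_n\to\infty$.*

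*b) If $c_n\tau_n\Delta_n\to0$, then*
$$M_n^{-1/2}H_n(\widehat\beta_n-\beta_0)=M_n^{-1/2}g_n+o_p(1).\tag{7}$$
*Hence the left side converges in law to $N_p(0,{\rm Id})$ if and only if $M_n^{-1/2}g_n$ does. Lindeberg's condition for the vectors $M_n^{-1/2}U_i^T\xi_i$ is sufficient.*

*Proof.* Part a) follows from (5). For b), note that $c_n\tau_n\ge1$, so $\Delta_n\to0$. Then use (6) and $\|M_n^{-1/2}H_n^{1/2}\|^2=c_n$. $\Box$

If the covariates do not change with $n$, then $\Delta_n\to0$ already implies $(I_w^*)$. Indeed, $p$ fixed covariate vectors span $\mathbb R^p$, so $1/\lambda_n=O(\gamma_n^{(0)})$.

**Example 3.3** (The setting of [2]). Let $(Y_i,X_i,I_i)$ be i.i.d., with $m$ fixed and $R_i=R(X_i)\ge c\,{\rm Id}$ for some $c>0$. Suppose that $E\|X_1\|^2<\infty$, that $\overline H=E(U_1^TU_1)$ is finite, and that $\overline M={\rm Cov}(U_1^T\xi_1)>0$. Then $\kappa_i,\tau_n\le m/c$ and $\overline H>0$. Almost surely, $H_n/n\to\overline H$ and $\max_{i\le n}\|X_i\|^2/n\to0$, so $\Delta_n\to0$. By (6) and the central limit theorem,
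$$\sqrt n(\widehat\beta_n-\beta_0)\stackrel d\to N_p\big(0,\overline H^{-1}\overline M\,\overline H^{-1}\big).$$
No moment of $1/\pi_{ij}$ is required.

**Example 3.4** (Large exchangeable clusters). Let $m_i=m$, and let $R_i$ be exchangeable with a fixed parameter $\alpha\in(0,1)$. Suppose that the covariates are bounded and that $\lambda_{\min}(\sum_{i,j}\pi_{ij}X_{ij}X_{ij}^T)\ge cnm$. Then $f_{ij}^2\asymp\pi_{ij}$, $R_i^{-1}\ge m^{-1}{\rm Id}$ and $\kappa_i\le m/(1-\alpha)$, so $\Delta_n=O(\tau_nm/n)$.

If $\tau_n$ is bounded, $m=o(n)$ is therefore enough. Theorem 5.1 gives a model of this kind in which $m=o(n)$ is also necessary. In that model, the earlier condition $\pi_n^2\gamma_n^*\to0$ means $m=o(\sqrt n)$.

We turn to almost sure convergence. The known results for GEEs ([14, Theorem 7] and [6]) involve $\lambda_{\max}(M_n)$, whereas ours does not. For bounded covariates and one fully observed response per individual, a statement of this type appears in [4]. Put $K_n=\max_{i\le n,j}\kappa_i\|X_{ij}\|^2$.

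**Theorem 3.5.** *Suppose that the individuals and the matrices $R_i$ form one infinite sequence, that $\lambda_n\to\infty$, and that for some $\varepsilon>0$,*
$$\tau_nK_n(\log\lambda_n)^{1+\varepsilon}=O(\lambda_n).\tag{8}$$
*Then, almost surely, (3) has a root $\check\beta_n$ for all large $n$, and*
$$\|\check\beta_n-\beta_0\|^2=o\big(\tau_n(\log\lambda_n)^{1+\varepsilon}/\lambda_n\big)=o(1).$$
*Moreover, $P(\check\beta_n=\widehat\beta_n)\to1$.*

*Proof.* The sequences $\tau_n,\lambda_n,K_n$ are nondecreasing, and $1\le\tau_n=O(\lambda_n)$. For large $l$, consider the block $[N,N']$ of integers $n$ with $2^l\le\tau_n\lambda_n<2^{l+1}$, ignoring empty blocks. On this block $l\asymp\log\lambda_n$, and each of $\tau_n,\lambda_n$ varies by a factor of at most 2.

Let $\rho_l^2=l^{1+\varepsilon/2}\tau_{N'}/\lambda_{N'}$. By (8), $K_{N'}\rho_l^2\to0$. Lemma 4.3 then gives
$$P\Big(\max_{N\le n\le N'}\sup_{\|\delta\|\le\rho_l}\|\Gamma_n(\delta)^{-1}S_n(\delta)\|>\rho_l\Big)\le Cl^{-1-\varepsilon/2}.$$
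By the Borel–Cantelli lemma, almost surely for all large $n$, the continuous map $\Gamma_n(\delta)^{-1}S_n(\delta)$ sends the ball $\|\delta\|\le\rho_l$ into itself. Brouwer's theorem and Lemma 2.1 yield a root in this ball, which proves the rate.

Among the roots in the ball, choose one minimizing $\|H_n^{1/2}\delta\|$, breaking ties lexicographically. We have $\Delta_n\le\tau_nK_n/\lambda_n\to0$. By Corollary 3.2, $\widehat\beta_n-\beta_0$ lies in the ball with probability tending to 1. The last assertion follows from the uniqueness in Theorem 3.1. $\Box$

In their application, the authors of [2] estimate the weights and the correlation parameter, a case which their theorems do not cover. Suppose that ${\rm logit}\,\pi_{ij}=Z_{ij}^T\zeta_0$ for some covariates $Z_{ij}$, and that $R_i=R_i(\alpha_0)$, where $\zeta_0$ and $\alpha_0$ have fixed dimensions. Write $g_n(\beta,\zeta,\alpha)$ for (3) computed with $(\zeta,\alpha)$. Let $Z_i$ have rows $Z_{ij}^T$, and put
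$$Q_i(\alpha)=R_i^{1/2}R_i(\alpha)^{-1}R_i^{1/2},\qquad e_{ij}=\frac{(1-\pi_{ij})\mu(\eta_{ij})}{s_{ij}},\qquad V_i=R_i^{-1/2}{\rm diag}_j(e_{ij})Z_i.$$

**Assumption (R).** On a fixed neighbourhood of $\alpha_0$, the derivatives of $Q_i$ of each order are bounded uniformly in $i$ and $n$.

For exchangeable matrices with $\alpha_0\in(0,1)$, this holds for all cluster sizes. Indeed, $Q_i(\alpha)$ has fixed eigenvectors, with eigenvalues $\frac{1-\alpha_0}{1-\alpha}$ and $\frac{1+(m_i-1)\alpha_0}{1+(m_i-1)\alpha}$.

**Theorem 3.6.** *Assume (R), $\Delta_n\to0$ and $\widehat\alpha_n\stackrel p\to\alpha_0$. Suppose that non-random positive definite matrices $J_n\ge\sum_{i\le n}V_i^TV_i$ satisfy*
$$\|J_n^{1/2}(\widehat\zeta_n-\zeta_0)\|=O_p(\tau_n^{1/2}),\qquad\Delta_n':=\tau_n\max_{i\le n,\,j}\kappa_iZ_{ij}^TJ_n^{-1}Z_{ij}\to0.$$
*Then, with probability tending to 1, $g_n(\cdot,\widehat\zeta_n,\widehat\alpha_n)$ has a root $\widetilde\beta_n$, which can be chosen so that*
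$$H_n^{1/2}(\widetilde\beta_n-\beta_0)=H_n^{-1/2}\Big\{g_n-\sum_{i\le n}U_i^TV_i(\widehat\zeta_n-\zeta_0)\Big\}+o_p(\tau_n^{1/2}).\tag{9}$$

*Proof.* Let $t=X_{ij}^T\delta$ and $u=Z_{ij}^T(\zeta-\zeta_0)$. Using $\zeta$ instead of $\zeta_0$ multiplies $Y_{ij}^*$ by $\pi_{ij}+(1-\pi_{ij})e^{-u}$. Define $d^{(1)}_{ij}$ and $d^{(3)}_{ij}$ as before, with $s_{ij}(\beta,\zeta)$ in place of $s_{ij}(\beta)$, and set
$$d_{ij}^{(2)}=\frac{s_{ij}\{\pi_{ij}+(1-\pi_{ij})e^{-u}\}}{s_{ij}(\beta,\zeta)},\qquad d_{ij}^{(4)}=\frac{s_{ij}}{s_{ij}(\beta,\zeta)}\int_0^1e^{-wu}\,dw.$$
The standardized residual is now $d_{ij}^{(2)}\widetilde Y_{ij}-d_{ij}^{(3)}f_{ij}t-d_{ij}^{(4)}e_{ij}u$. As in Lemma 2.1,
$$g_n(\beta,\zeta,\alpha)=\sum_{i\le n}U_i^TP_i^{(1)T}Q_i(\alpha)\big\{P_i^{(2)}\xi_i-P_i^{(3)}U_i\delta-P_i^{(4)}V_i(\zeta-\zeta_0)\big\}.$$
All four functions $d_{ij}^{(k)}$ equal 1 at the origin. By Lemma A.1, they have uniformly bounded derivatives on $[-1,1]^2$.

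Choose $h_n\to0$ with $P(\|\widehat\alpha_n-\alpha_0\|>h_n)\to0$. Choose $r_n\to\infty$ so slowly that $\varepsilon_n=h_n+r_n(\Delta_n+\Delta_n')^{1/2}$ satisfies $r_n\varepsilon_n\to0$. For $\theta=(\theta_1,\theta_2,\theta_3)$ in a product of three unit balls, put
$$\delta=r_n\tau_n^{1/2}H_n^{-1/2}\theta_1,\qquad\zeta=\zeta_0+r_n\tau_n^{1/2}J_n^{-1/2}\theta_2,\qquad\alpha=\alpha_0+h_n\theta_3.$$
By (R) and the proof of Lemma 4.1, the matrices $P_i^{(1)T}Q_iP_i^{(k)}-{\rm Id}$ and their $\theta$-derivatives have norm at most $C\varepsilon_n$. Apply Lemma A.2 to the terms containing $\xi_i$, and (2) to the others. Uniformly in $\theta$, this gives
$$H_n^{1/2}\delta+H_n^{-1/2}g_n(\beta,\zeta,\alpha)=H_n^{-1/2}\Big\{g_n-\sum_iU_i^TV_i(\zeta-\zeta_0)\Big\}+O_p(r_n\varepsilon_n\tau_n^{1/2}).$$

With probability tending to 1 we may substitute $(\widehat\zeta_n,\widehat\alpha_n)$, and the right side is then $O_p(\tau_n^{1/2})$. So, with probability tending to 1, the left side, viewed as a function of $x=H_n^{1/2}\delta$, maps the ball $\|x\|\le r_n\tau_n^{1/2}$ into itself. A Brouwer fixed point gives a root satisfying (9). $\Box$

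**Remark 3.7.** Since $e_{ij}^2\le\pi_{ij}(1-\pi_{ij})$, we may take $J_n=c^{-1}\sum_{i,j}\pi_{ij}(1-\pi_{ij})Z_{ij}Z_{ij}^T$ when $R_i\ge c\,{\rm Id}$. Suppose that $\Delta_n'\to0$ and $\max_i\lambda_{\max}({\rm Corr}(I_i))=O(\tau_n)$. Then Theorem 3.1, applied to the responses $I_{ij}$, shows that the working independence estimator of $\zeta_0$ used in [2] has the required rate.

**Remark 3.8.** If the $m_i$ are bounded, Lemma A.2 b) shows that the last proof needs only first derivatives of the $d_{ij}^{(k)}$. It then suffices that $\mu$ be $C^2$ and satisfy the bounds in (A) involving $k_1$ and $k_2$. Omitting $\theta_2$ and $\theta_3$ covers known weights and matrices. Thus, under $\Delta_n\to0$ and (B), a root satisfying (7) exists with no more derivatives than are used in [2].

## 4 Verification of condition (CC)

The first lemma below controls the matrices in Lemma 2.1. The second gives (CC), and the third is the maximal inequality used in Theorem 3.5.

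**Lemma 4.1.** *Let $L$ be a $p\times p$ matrix with $\kappa_i^{1/2}\|L^TX_{ij}\|\le\varepsilon\le1$ for all $j$. On the ball $\|\theta\|\le1$, the matrices $\Phi_i(L\theta)-{\rm Id}$ and $W_i(L\theta)-{\rm Id}$, and their partial derivatives up to any fixed order, have norm at most $C\varepsilon$.*

**Lemma 4.2.** *Inequality (4) holds, with $E\Xi_n^2\le C\Delta_n$.*

**Lemma 4.3.** *There is a constant $\varepsilon_1>0$ with the following property. If $N\le N'$, $H_N>0$ and $K_{N'}\rho^2\le\varepsilon_1^2$, then $\Gamma_n(\delta)$ is invertible for $N\le n\le N'$ and $\|\delta\|\le\rho$, and*
$$E\max_{N\le n\le N'}\sup_{\|\delta\|\le\rho}\|\Gamma_n(\delta)^{-1}S_n(\delta)\|^2\le C\tau_{N'}/\lambda_N.$$

**Proof of Lemma 4.1.** By Lemma A.1, the functions $d_{ij}^{(k)}$ have uniformly bounded derivatives on $[-1,1]$. Hence $d_{ij}^{(k)}(X_{ij}^TL\theta)-1$ and its $\theta$-derivatives are bounded by $C\varepsilon\kappa_i^{-1/2}$. By (1), $P_i^{(k)}-{\rm Id}$ and its derivatives have norm at most $C\varepsilon$. The product rule completes the proof. $\Box$

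**Proof of Lemma 4.2.** Let $\rho=(\tau_n/\Delta_n)^{1/2}$ and $L=\rho H_n^{-1/2}$. Lemma 4.1 applies with $\varepsilon=1$. The point $\beta=\beta_0+L\theta$ belongs to $B_n^*(r)$ exactly when $\|\theta\|\le r\Delta_n^{1/2}$. By Lemma 2.1,
$$\rho^{-1}H_n^{-1/2}g_n(\beta)=T(\theta)-A(\theta)\theta,$$
where $T(\theta)=\rho^{-1}H_n^{-1/2}S_n(L\theta)$ and $A(\theta)=H_n^{-1/2}\Gamma_n(L\theta)H_n^{-1/2}$. Differentiating gives
$$H_n^{-1/2}\mathcal D_n(\beta)H_n^{-1/2}-{\rm Id}=-\frac{\partial T}{\partial\theta^T}+\{A(\theta)-{\rm Id}\}+\big[(\partial_1A)\theta,\dots,(\partial_pA)\theta\big].$$

We have $A(0)={\rm Id}$, and $\|\partial_kA\|\le C$ by (2) and Lemma 4.1. The sum of the last two terms therefore has norm at most $C_1\|\theta\|$.

Let $\Xi_n=\sup_{\|\theta\|\le1}\|\partial T/\partial\theta^T\|$. Apply Lemma A.2 a) to each entry of this matrix, with $w$ a column of $H_n^{-1/2}$ and $\Psi_i(\theta)=\partial_k\{\Phi_i(L\theta)\}$. We obtain $E\Xi_n^2\le C\tau_n\rho^{-2}=C\Delta_n$. $\Box$

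**Proof of Lemma 4.3.** Use Lemma 4.1 with $L=\rho\,{\rm Id}$, and choose $\varepsilon_1$ so that $\|W_i(\delta)-{\rm Id}\|\le1/2$. Then $y^T\Gamma_n(\delta)y\ge\frac12y^TH_ny$, so $\Gamma_n(\delta)$ is invertible.

Fix $a\in\mathbb R^p$, and put $b_i=U_iH_N^{-1}a\,1_{\{i\le N\}}$. The vector $z=(\Gamma_n(\delta)^T)^{-1}a$ satisfies
$$\sum_{i\le n}U_i^T\{W_i(\delta)^TU_iz-b_i\}=0.$$
Apply Lemma A.3 with $V=\mathbb R^p$ and $e_i=\|b_i\|$. It gives non-random pairs $(w_s,t_s)$, not depending on $n$ or $\delta$, such that $\sum_sw_s^TH_{t_s}w_s\le Ca^TH_N^{-1}a$ and
$$|a^T\Gamma_n(\delta)^{-1}S_n(\delta)|^2=|z^TS_n(\delta)|^2\le p\sum_s\max_{k\le t_s}\sup_{\|\delta'\|\le\rho}|w_s^TS_k(\delta')|^2.$$
By Lemma A.2 a), the right side has expectation at most $C\tau_{N'}a^TH_N^{-1}a$. Sum over the coordinate vectors $a$. $\Box$

## 5 Counterexamples

Crowder [5] showed that the GEE method can break down when the correlation structure is misspecified. In our first example the correlation is correct and known, and no response is missing.

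**Theorem 5.1.** *Let $n$ and $m=m(n)$ be even, with $\liminf m/n>0$. There is a log-linear model with $p=1$, covariates in $\{1,2\}$, Poisson responses and exchangeable matrices $R_i=R_i^*$ of size $m$, such that*
$$\tau_n=c_n=1,\qquad H_n\sim4n,\qquad\Delta_n=\pi_n\gamma_n^*\sim\frac m{15n},\qquad M_n^{-1/2}g_n\stackrel d\to N(0,1),$$
*and yet $\liminf P\big(g_n(\beta)<0\text{ for all }\beta\in\mathbb R\big)>0$.*

*Proof.* *Step 1: the model.* Let $\mu(x)=e^x$, $\beta_0=-\log4$, $\pi_{ij}=1$ and $\alpha=1/16$. For half of the individuals, all covariates equal 1. For each of the others, $m/2$ covariates equal 1 and $m/2$ equal 2.

Let $\omega_i$ be independent symmetric random signs. Given $\omega_i$, the responses of individual $i$ are independent. A response with marginal mean $\nu\in\{1/4,1/16\}$ has conditional probabilities
$$\frac{e^{-\nu}\nu^y}{y!}\Big\{1+\omega_i\sqrt{\alpha/\nu}\,\big(1-e^\nu1_{\{y=0\}}\big)\Big\},\qquad y=0,1,\dots$$
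These are nonnegative and sum to 1. The marginal law is Poisson, and $E(\widetilde Y_{ij}\mid\omega_i)=\omega_i\sqrt\alpha$. Hence $R_i^*$ is exchangeable with parameter $\alpha$.

Take $R_i=R_i^*$. Its largest eigenvalue is $\ell=1+(m-1)\alpha$, and its condition number is $\kappa=\ell/(1-\alpha)$. With $t=e^{(\beta-\beta_0)/2}$, an observation with covariate $x\in\{1,2\}$ has
$$xf_{ij}(\beta)=t^x/2,\qquad\widetilde Y_{ij}(\beta)=t^{-x}\{\widetilde Y_{ij}-2^{-x}(t^{2x}-1)\}.\tag{10}$$
Thus $H_n=M_n=nm/(4\ell)\sim4n$ and $\Delta_n=4\kappa/H_n\sim m/(15n)$.

*Step 2: the equation.* Let $y_0$ be the average of the $\widetilde Y_{ij}$ over the first group of individuals. Let $y_1,y_2$ be the averages in the second group over the observations with $x=1$ and $x=2$. Let $r_0,r_1,r_2$ be the corresponding averages of $\widetilde Y_{ij}(\beta)$. The spectral decomposition of $R_i$ gives
$$\frac{g_n(\beta)}{H_n}=tr_0+\frac14(t+t^2)(r_1+r_2)+\frac\kappa4(t^2-t)(r_2-r_1).$$
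Put $d=y_2-y_1$, $h=t-1$ and $q(t)=2t(1+t)+(1+t)^4/4$. Substituting (10), we find
$$\frac{4t\,g_n(\beta)}{H_n}=4ty_0+(1+t)^2y_1+(1+t)d-q(t)h+\kappa\Big\{dh-y_1h^2-\frac{1+t}4h^4\Big\}.\tag{11}$$

*Step 3: the coefficients.* The covariance matrix of $\sqrt n\,(y_0,y_1,\sqrt\kappa\,d)$ tends to ${\rm diag}(2\alpha,2\alpha,8\alpha)$. The contribution of each individual to these averages has bounded fourth moment. For the third coordinate, this holds because $\omega_i\sqrt\alpha$ cancels, leaving an average of $m$ conditionally independent centered variables multiplied by $O(\sqrt m)$.

By Lyapunov's theorem, the vector has a nondegenerate normal limit. In particular, $g_n=H_n(y_0+y_1+d/2)$ is asymptotically normal. Also, for each fixed $b>0$, the event
$$\mathcal E_n=\{\sqrt n\,y_0\le-b,\quad1\le\sqrt n\,y_1\le2,\quad\sqrt{n\kappa}\,|d|\le1\}$$
has a positive limiting probability.

*Step 4: absence of roots.* We work on $\mathcal E_n$. If $|h|\le1/2$, then $q(t)\le18$, and
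$$(18+\kappa|d|)|h|-\kappa y_1h^2\le\frac{(18+\kappa|d|)^2}{4\kappa y_1}\le\frac{(18\sqrt{n/\kappa}+1)^2}{4\sqrt n}.$$
Hence (11) is at most
$$n^{-1/2}\Big\{-2b+15+\tfrac14\big(18\sqrt{n/\kappa}+1\big)^2\Big\}.$$
Since $n/\kappa$ is bounded, this is negative for a sufficiently large fixed $b$.

If $|h|>1/2$ and $t>0$, then $1+t\le5|h|$. The terms of (11) without $\kappa$ are therefore at most $C(1+t)h^4$, and $|dh|\le8|d|(1+t)h^4$. So (11) is at most
$$(1+t)h^4\{C+8\kappa|d|-\kappa/4\},$$
which is negative for large $n$. $\Box$

The same failure occurs with the fixed cluster size $m=2$. Take jointly normal responses with the same means and variances, and let $\alpha=\alpha_n\to1$ with $\liminf\kappa/n>0$. Then $\Delta_n\sim16\kappa/n$, the limiting covariance in Step 3 is ${\rm diag}(2,2,8)$, and Steps 2 and 4 are unchanged.

**Example 5.2** (The condition $c_n\tau_n\Delta_n\to0$ is sharp). Let $p=m=2$, $X_i=R_i={\rm Id}$, $\pi_{ij}=1$, $\mu(x)=e^x$ and $\beta_0=(0,-\log4)^T$. Fix $k>0$, and let $\widetilde Y_i$ be normal with correlation $1-1/(kn)$. Then $\Delta_n\sim8/n$, $c_n\tau_n\Delta_n\to16k$, and $M_n^{-1/2}g_n$ is exactly standard normal.

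The root consists of the logarithms of the two sample means. Let $y_j$ be the average of the $\widetilde Y_{ij}$, and let $a=(1,-1/2)^T$. Taylor's formula gives
$$a^T(\widehat\beta_n-\beta_0)=y_1-y_2-\tfrac12y_1^2+y_2^2+O_p(n^{-3/2}).$$
The sandwich variance $a^TH_n^{-1}M_nH_n^{-1}a$ equals $2/(kn^2)$. The standardized contrast therefore converges in law to $G_1+\sqrt{k/8}\,G_2^2$, with $G_1,G_2$ independent standard normal variables. This limit has positive mean, so it is not $N(0,1)$.

**Example 5.3** (Condition (8) does not suffice with $\varepsilon=0$). Let $p=m=1$, $\pi_{i1}=1$, $\mu(x)=e^x$, $\beta_0=0$ and $X_i=e^{\sqrt i}$. Then $\lambda_n\sim\sqrt n\,e^{2\sqrt n}$ and $\tau_nK_n\log\lambda_n/\lambda_n\to2$.

Put $a_n=\sum_{i\le n}X_i/X_n\sim2\sqrt n$. Let $Y_i=1+\xi_i$, where $\xi_i=\pm a_i$ with probability $1/(2a_i^2)$ each, and $\xi_i=0$ otherwise. Negative responses are allowed, since the model prescribes only two moments. For every $\beta$,
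$$g_n(\beta)<X_n(a_n+\xi_n)+\sum_{i<n}X_i\xi_i.$$
Thus there is no root if $\xi_n=-a_n$ and $\sum_{i<n}X_i\xi_i\le0$.

The second event has probability at least $1/2$ and is independent of $(\xi_i)_{i\ge n}$. Split according to the last $n\in[N,N']$ with $\xi_n=-a_n$. Such an $n$ exists with probability tending to 1 as $N'\to\infty$, because $\sum a_n^{-2}=\infty$. So for every $N$, with probability at least $1/2$, there is no root for some $n\ge N$. Letting $N\to\infty$, we conclude that with probability at least $1/2$ there is no root for infinitely many $n$.

## Appendix A. Some auxiliary results

Fix $(i,j)$, write $\eta=\eta_{ij}$, and put
$$\pi(u)=\frac{\pi_{ij}}{\pi_{ij}+(1-\pi_{ij})e^{-u}},\qquad v(t,u)=\mu'(\eta+t)+\{1-\pi(u)\}\mu^2(\eta+t).$$
Let $s=(v/\pi)^{1/2}$ and $f=\mu'(\eta+t)/s$. Known weights correspond to $u=0$.

**Lemma A.1.** *On $[-1,1]^2$, the functions $\mu'(\eta+t)/\mu'(\eta)$, $s(0,0)/s(t,u)$ and $f(t,u)/f(0,0)$, and their derivatives of each order, are bounded by constants depending only on the order and on (A).*

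*Proof.* For $l\ge1$, Leibniz's rule and (A) give $|(\mu^2)^{(l)}|\le C(1+|\mu|)\mu'$. The product $(1+|\mu|)\mu'$ is at most $2\mu'$ if $|\mu|\le1$, and at most $4k_1\mu^2$ otherwise. Hence $(1-\pi)|(\mu^2)^{(l)}|\le Cv$ for all $l\ge0$.

Since $\pi'=\pi(1-\pi)$, we have $|\pi^{(l)}|\le C\pi(1-\pi)$ for $l\ge1$. Every derivative of $v$ is therefore bounded by $Cv$. It follows that $\log\mu'$, $\log v$ and $\log\pi$ have bounded derivatives of each positive order. Each ratio in the statement is the exponential of a linear combination of their increments. $\Box$

**Lemma A.2.** *Let $\Theta\subset\mathbb R^d$ be a closed unit ball or a product of such balls. Let $\Psi_i$ be non-random $m_i\times m_i$ matrix functions on $\Theta$, let $w\in\mathbb R^p$, and put $h_k(\theta)=\sum_{i\le k}w^TU_i^T\Psi_i(\theta)\xi_i$.*

*a) If the derivatives of the $\Psi_i$ of orders $0,\dots,\lfloor d/2\rfloor+1$ are continuous and have norm at most $b$, then*
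$$E\max_{k\le n}\sup_\Theta h_k^2\le Cb^2\tau_n\,w^TH_nw.$$

*b) If this holds only for orders 0 and 1, then $E\sup_\Theta h_n^2\le Cb^2(\max_im_i)\tau_n\,w^TH_nw$.*

*Proof.* a) The Sobolev embedding theorem [1, Theorem 4.12] gives
$$\sup_\Theta h_n^2\le C\sum_{|\nu|\le\lfloor d/2\rfloor+1}\int_\Theta(\partial^\nu h_n)^2\,d\theta.$$
For fixed $\theta$, independence and ${\rm Cov}(\xi_i)\le\tau_n{\rm Id}$ give $E(\partial^\nu h_n)^2\le b^2\tau_nw^TH_nw$. Finally, $\sup_\Theta|h_k|$ is a submartingale in $k$, so Doob's $L^2$ inequality applies.

b) Insert independent random signs by symmetrization [12, Section 2.3]. Let $\sigma^2=b^2\sum_i\|U_iw\|^2\|\xi_i\|^2$. Given the $\xi_i$, the resulting process has variance at most $\sigma^2$ and is sub-Gaussian for the metric $C\sigma\|\theta-\theta'\|$. By the entropy bound [12, Section 2.2], its squared supremum has conditional mean at most $C\sigma^2$. Now use $E\|\xi_i\|^2\le m_i\tau_n$. $\Box$

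The last lemma is deterministic. Write $\|y\|_n^2=\sum_{i\le n}\|U_iy\|^2$. Fix $N\le N'$, a subspace $V\subset\mathbb R^p$ of dimension $k$ on which $\|\cdot\|_N$ is a norm, and nonnegative numbers $e=(e_i)_{i\le N'}$. Call $(n,z)\in[N,N']\times V$ *admissible* if there exist matrices $W_i$ and vectors $b_i$, with $\|W_i-{\rm Id}\|\le1/2$ and $\|b_i\|\le e_i$, such that
$$\sum_{i\le n}(U_iy)^T(W_iU_iz-b_i)=0\qquad\text{for all }y\in V.\tag{12}$$

**Lemma A.3.** *There is a finite family of pairs $(w_s,t_s)\in V\times[N,N']$ with $\sum_s\|w_s\|_{t_s}^2\le C(k)\|e\|^2$ and the following property. For every admissible $(n,z)$, the vector $z$ is a linear combination, with coefficients in $[-1,1]$, of at most $k$ of the vectors $w_s$ with $t_s\ge n$.*

*Proof.* We use induction on $k$. For $k=0$, take the empty family.

*Step 1: blocks.* Let $n_0=N$. Let $n_{l+1}$ be the first $n\in(n_l,N']$ such that $\|y\|_n\ge2\|y\|_{n_l}$ for all $y\in V$. If there is none, put $n_{l+1}=N'+1$ and stop. By this definition, there is $v_l\in V$ with
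$$\|v_l\|_{n_l}=1,\qquad\|v_l\|_{n_{l+1}-1}\le2.$$
Let $\mathcal J_l=[n_l,n_{l+1})$ and $\mathcal J_{-1}=[1,N)$. Let $\epsilon_l$ be the Euclidean norm of $(e_i)_{i\in\mathcal J_l}$, and put $q_l=\sum_{h=-1}^l2^{h-l}\epsilon_h$. Young's convolution inequality gives $\sum_lq_l^2\le4\|e\|^2$.

*Step 2: replacing the earlier terms.* Let $(n,z)$ be admissible with $n\in\mathcal J_l$. For $y\in V$,
$$\Big|\sum_{i<n_l}(U_iy)^Tb_i\Big|\le\sum_{h=-1}^{l-1}\epsilon_h\|y\|_{n_{h+1}}\le2q_l\|y\|_{n_l}.$$
This linear functional of $y$ therefore equals $\sum_{i\le n_l}(U_iy)^TU_iy^*$ for some $y^*\in V$ with $\|y^*\|_{n_l}\le2q_l$.

Fix an orthonormal basis $x_1,\dots,x_k$ of $(V,\|\cdot\|_{n_l})$, and put $\chi_i=1_{\{i\le n_l\}}(\sum_r\|U_ix_r\|^2)^{1/2}$. Then $\sum_i\chi_i^2=k$. Equation (12) remains true with $b_i$ replaced by
$$b_i'=U_iy^*1_{\{i\le n_l\}}+b_i1_{\{i\ge n_l\}},$$
and
$$\|b_i'\|\le e_i':=2q_l\chi_i+e_i1_{\{i\in\mathcal J_l\}},\qquad\|e'\|\le3\sqrt k\,q_l.$$
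Taking $y=z$ gives $\frac12\|z\|_n^2\le\|e'\|\,\|z\|_n$. Hence $\|z\|_n\le a_l:=6\sqrt k\,q_l$.

*Step 3: reducing the dimension.* Let $V'$ be the orthogonal complement of $v_l$ in $(V,\|\cdot\|_{n_l})$. Since $\|z\|_{n_l}\le a_l$, we can write $z=\vartheta a_lv_l+z'$ with $|\vartheta|\le1$ and $z'\in V'$.

Replace $b_i'$ by $b_i'-\vartheta a_lW_iU_iv_l$. This shows that $(n,z')$ is admissible for the subspace $V'$, the interval $\mathcal J_l$ and the numbers
$$e_i''=e_i'+\tfrac32a_l\|U_iv_l\|,\qquad i<n_{l+1}.$$
These numbers depend on $l$ but not on $(n,z)$, and $\|e''\|\le4a_l$.

For each $l$, take the family given by the induction hypothesis and add the pair $(a_lv_l,n_{l+1}-1)$. The union of these families represents every admissible pair as required, and
$$\sum_s\|w_s\|_{t_s}^2\le\{4+16C(k-1)\}\sum_la_l^2\le144k\{4+16C(k-1)\}\|e\|^2.\qquad\Box$$
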